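# SHARP THRESHOLDS FOR THE CONTINUOUS APPROXIMATION TO THE KRIGING ERROR FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process with known covariance structure is observed with independent Gaussian errors at $n$ sites. Kernel approximations to kriging replace the sites by continuous observation in white noise. This paper determines when that replacement preserves, asymptotically and in total variation, the law of the entire error field. There are four sharp thresholds for a process of Matérn or thin plate type with smoothness $\nu$, a bounded Lipschitz region in $\mathbb R^d$, and a design density bounded above and below. Given the sites, the approximation is valid for a random sample if and only if $\nu>d/2$, and for some design if and only if $\nu>(\sqrt5-1)d/4$. Averaged over the sites, it is valid for a random sample if and only if $\nu>d/4$, and for some randomized design if and only if $\nu>(\sqrt3-1)d/4$. The averaged results rest on an inequality that holds for any continuous Gaussian process. For a random sample the planar thin plate model is critical, and the limiting distance is found explicitly when the design density is continuous.

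*Key words and phrases:* Equivalent kernel, Gaussian measures, total variation, thin plate spline, stratified sampling.

## 1. Introduction

Stein (1991) approximated the universal kriging predictor under the thin plate model by solving a continuous problem, in which the process is observed everywhere in white noise. In his computations the approximation was better on a square grid than for a random sample. The same substitution underlies the equivalent kernels of Silverman (1984), Nychka (1995), Sollich and Williams (2005) and Kleiber and Nychka (2015). That work concerns weights and mean square errors. Yang *et al.* (2017) also approximate the posterior covariance and the distribution of the supremum.

Simultaneous inference and conditional simulation depend on the joint law of the errors at all points. This paper asks when the continuous problem gets that whole law right, so that *every* prediction region calibrated in the continuous problem has asymptotically the stated coverage. Coverage may be computed given the sites. For regions whose shape does not depend on the sites or the data, it may also be averaged over a randomized design. Table 1 gives the answers for Gaussian models with known parameters that satisfy condition (S) of Section 2. These include the Matérn and thin plate models on bounded Lipschitz regions, with design density bounded above and below. Edges and corners are not excluded.

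*Table 1. Necessary and sufficient conditions for the total variation distance to tend to zero.*

| | Random sample | Best possible design |
|---|---|---|
| Given the sites | $\nu>d/2$ | $\nu>(\sqrt5-1)d/4$ |
| Averaged over the sites | $\nu>d/4$ | $\nu>(\sqrt3-1)d/4$ |

In the plane the thresholds are $1$, $0.618\ldots$, $1/2$ and $0.366\ldots$. For the thin plate model ($\nu=1$) on a square, the approximation given the sites is therefore asymptotically exact for a grid and not for a random sample. For the exponential covariance ($\nu=1/2$), no fixed design works and neither does averaging over random samples, but averaging over stratified samples does. For a random sample with $\nu\le d/4$, no Gaussian law at all approximates the averaged error field.

The threshold $d/2$ is the expected one. It also governs Le Cam equivalence of regression and white noise, which compares experiments rather than error laws (Brown and Low (1996), Brown and Zhang (1998), Reiß (2008)). The other three thresholds appear to be new. It is known that a mixture of Gaussian laws can be closer to a Gaussian law than its components are (Favaro *et al.* (2025), Celli and Peccati (2025)). Those bounds improve the rate when the components are already close. Here we need the mixture to converge while its components become singular to the limit.

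Section 2 sets up the two problems. Section 3 treats the law given the sites, and Section 4 the averaged law. Section 5 shows that the exact predictor can be replaced by a few passes of a kernel smoother, and evaluates the limit for the thin plate model. The designs attaining the second column of Table 1 are constructed in the appendix.

## 2. The kriging error field and its continuous version

Let $R\subset\mathbb R^d$ be compact. Let $z$ be the sum of a centered Gaussian process $z_0$ with continuous paths on $R$ and an unknown trend. The trend belongs to a finite-dimensional space of continuous functions, possibly $\{0\}$. We observe
$$y_i=z(x_i)+e_i,\qquad i=1,\dots,n,$$
where the $e_i$ are independent $N(0,\theta_0)$. The design $X=(x_1,\dots,x_n)$, the process and the errors are independent. By rescaling we take $\theta_0=1$.

Let $H$ be the sum of the trend space and the reproducing kernel Hilbert space of $z_0$. Let $J(u)$ be the squared norm of $u$ in the latter space, minimized over subtraction of a trend. The universal kriging predictor $\hat z$ minimizes $J(u)+\sum\{y_i-u(x_i)\}^2$. The error $z-\hat z$ is centered Gaussian and independent of the contrasts of the data. Its covariance is the reproducing kernel of the form $J(u)+\sum u(x_i)^2$ (Wahba (1990), Chapters 1 and 5). Write $Q_X$ for its law on $C(R)$, and $\bar Q=EQ_X$. If a nonzero trend vanishes at all the sites, $\hat z$ is undefined, and we let $Q_X$ be the unit mass at an extra point $\dagger$.

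Fix a probability measure $P$ with support $R$, and give $H$ the Hilbert norm
$$\|u\|^2=J(u)+n\int u^2\,dP .$$
Let $G$ be its reproducing kernel, and put $G_x=G(\cdot,x)$ and $V(x)=G(x,x)$. Then $G$ is the equivalent kernel, including its edge correction. The centered Gaussian law $Q_0$ with covariance $G$ is the error law in the continuous problem. It depends on $n$ but not on the sites. We measure distance by $\tau(Q,Q')=\sup_A|Q(A)-Q'(A)|$.

For operators on $H$, the symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. Put
$$N=\sum_i\delta_{x_i}-nP,\qquad T=\int G_x\otimes G_x\,N(dx),\qquad B=n\int G_x\otimes G_x\,P(dx).$$
Then $\langle u,Tw\rangle=\int uw\,dN$, and $I+T$ represents the form $J(u)+\sum u(x_i)^2$. Also
$$0\le B\le I,\qquad \operatorname{tr}B=n\int V\,dP,\qquad \int G(x,y)^2P(dy)\le V(x)/n. \tag{2.1}$$
Under $Q_0$ the coordinates of the field $u$ in an orthonormal basis of $H$ are independent $N(0,1)$. When $\hat z$ exists, they have covariance $S=(I+T)^{-1}$ under $Q_X$, and
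$$\frac{dQ_X}{dQ_0}(u)=\det(I+T)^{1/2}\exp\Big(-\frac12\int u^2\,dN\Big). \tag{2.2}$$

The thresholds are obtained under the following condition.

**(S)** *$R$ is the closure of a bounded connected Lipschitz domain, and $P$ has a density $p$ bounded away from $0$ and $\infty$. For some $\nu>0$ and $m=\nu+d/2$, the space $H$ is the Sobolev space $H^m(R)$, and $J(u)+\int_Ru^2$ is equivalent to its squared norm.*

This holds for stationary processes with spectral density comparable to $(1+|\omega|^2)^{-m}$, and for the thin plate models of order $m>d/2$. Under (S) we write
$$\alpha=\frac{2\nu}{d},\quad \delta=n^{-1/d},\quad h=n^{-1/(2m)},\quad D=h^{-d}=n^{1/(1+\alpha)},\quad v=h^{2\nu}=\frac Dn .$$
Here $\delta$ is the spacing, $h$ the bandwidth and $D$ the effective number of parameters. Positive constants $c$ and $C$ do not depend on $n$ or the sites, and $\asymp$ denotes a two-sided bound with such constants. The Sobolev seminorm of order $s$ is $|\cdot|_s$.

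**LEMMA 2.1.** *Assume* (S). *There is a linear extension $u\mapsto\tilde u$ to $\mathbb R^d$ with*
$$|\tilde u|_s^2\le Ch^{2(m-s)}\|u\|^2,\qquad 0\le s\le m. \tag{2.3}$$
*For every finite signed measure $\lambda$ on $R$, with Fourier transform $\hat\lambda$,*
$$\iint G\,d\lambda\,d\lambda\asymp\int\frac{|\hat\lambda(\omega)|^2}{n+|\omega|^{2m}}\,d\omega,\qquad \iint G^2\,d\lambda\,d\lambda\asymp v\iint G\,d\lambda\,d\lambda. \tag{2.4}$$
*Moreover $V(x)\asymp v$, and $G(x,y)\ge cv$ for $|x-y|\le ch$.*

PROOF. The extension operator of E. M. Stein (1970, Chapter VI) is bounded on $L^2$ and, by interpolation, on $H^m$. Hence $\|u\|^2$ is comparable to the minimum of $n|w|_0^2+|w|_m^2$ over extensions $w$ of $u$, and $\tilde u$ attains the minimum up to a constant factor. This gives (2.3).

By the restriction and comparison theorems for reproducing kernels (Aronszajn (1950)), $G$ is comparable, in the positive definite order, to the stationary kernel $G^0$ with spectral density $(n+|\omega|^{2m})^{-1}$. This is the first part of (2.4). By the Schur product theorem, $G^2$ is comparable to $(G^0)^2$ in the same order. The integrable function $\gamma(\omega)=(1+|\omega|^{2m})^{-1}$ satisfies $\gamma*\gamma\asymp\gamma$, which gives the second part.

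Finally, $G^0(x,y)=v\Gamma((x-y)/h)$ for a fixed continuous $\Gamma$. Thus $V\asymp v$ and $\|G_x-G_y\|^2\le Cv\{\Gamma(0)-\Gamma((x-y)/h)\}$, and the last assertion follows. □

Two randomized designs will be used. In a *random sample* the sites are independent with law $P$. In a *balanced design*, $R$ is divided into cells $R_j$ of diameter at most $C\delta$, with $k_j=nP(R_j)$ a positive integer. Independently for different $j$, we place $k_j$ random sites in $R_j$ so that

- their expected counting measure is $nP$ restricted to $R_j$, and
- they satisfy $\sum\phi(x_i)=n\int_{R_j}\phi\,dP$ for every polynomial $\phi$ of degree at most $2\lfloor\nu\rfloor$.

For $\nu<1$, stratified sampling with one site per cell is balanced.

In both designs the sites fall into at most $n$ independent groups. Let $N_j$ be the counting measure of the $j$th group minus its expectation, and let $\xi_j=\int G_x\otimes G_x\,N_j(dx)$. Then $T=\sum\xi_j$ and $E\xi_j=0$. We shall need the bounds
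$$\|\xi_j\|_1\le K(v\epsilon)^{1/2},\qquad \sum_jE\|\xi_ju\|^2\le K\epsilon\|u\|^2,\qquad \sum_jE(\operatorname{tr}A\xi_j)^2\le K\epsilon\|A\|_2^2 \tag{2.5}$$
for all $u\in H$ and all symmetric Hilbert–Schmidt $A$, where $0<\epsilon\le v$.

**LEMMA 2.2.** *In any model, a random sample satisfies* (2.5) *with $K=2$ and with $v$ and $\epsilon$ both replaced by $\max V$. Under* (S) *it therefore satisfies* (2.5) *with $\epsilon=v$ and a fixed $K$. Under* (S), *balanced designs exist for all large $n$, and satisfy* (2.5) *with $\epsilon=n^{-\alpha}$ and a fixed $K$.*

PROOF. For a random sample the first bound is immediate. The two sums are at most $n\int Vu^2\,dP$ and $n\int V(x)\|AG_x\|^2P(dx)$, and $B\le I$ completes the argument. Balanced designs are treated in the appendix. □

Suppose (2.5) holds with $v\le1$, and put $D=nv$ and $W=ET^2=\sum E\xi_j^2$. Then
$$\|W\|\le K\epsilon,\qquad E\|T\|_2^2=\operatorname{tr}W\le K^2D\epsilon. \tag{2.6}$$
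We use the following inequality (Tropp (2015), Theorem 7.7.1). Suppose a sum of independent centered symmetric matrices, each of norm at most $L$, has second moment at most $W_0$. Then, for $t\ge\|W_0\|^{1/2}+L/3$, its norm exceeds $t$ with probability at most
$$8\,\frac{\operatorname{tr}W_0}{\|W_0\|}\exp\Big(-\frac{t^2/2}{\|W_0\|+Lt/3}\Big).$$
Apply this to finite-dimensional compressions of $T$, with $W_0$ the compression of $W$ plus $\epsilon$ times a projection of rank one, and pass to the limit. The result is
$$\Pr(\|T\|>t)\le C(1+D)\exp\Big(-\frac{ct^2}{\epsilon+t(v\epsilon)^{1/2}}\Big),\qquad t\ge C\epsilon^{1/2}. \tag{2.7}$$
In particular, under (S) both designs satisfy
$$\Pr(\|T\|\le\epsilon^{1/2}\log n)\to1. \tag{2.8}$$

## 3. The approximation given the sites

Let $\Phi$ be the standard normal distribution function.

**THEOREM 3.1.** *Assume* (S).

(i) *For any sequence of designs, $\tau(Q_X,Q_0)\to0$ if and only if*
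$$v\int\frac{|\hat N(\omega)|^2}{n+|\omega|^{2m}}\,d\omega\to0 .$$

(ii) *Such a sequence exists if and only if $\alpha>(\sqrt5-1)/2$. In that case balanced designs have $E\tau(Q_X,Q_0)\le C(Dn^{-\alpha})^{1/2}\to0$. For the uniform law on the unit square, the cell centers of a square grid then also have $\tau(Q_X,Q_0)\to0$. If $\alpha<(\sqrt5-1)/2$, then $\tau(Q_X,Q_0)\to1$ uniformly over all designs.*

(iii) *For a random sample, $\tau(Q_X,Q_0)$ tends in probability to $0$ if $\alpha>1$ and to $1$ if $\alpha<1$. If $\alpha=1$, then $n\int V^2dP\asymp1$ and*
$$\tau(Q_X,Q_0)=2\Phi\Big\{\Big(\frac n8\int V^2\,dP\Big)^{1/2}\Big\}-1+o_p(1).$$

PROOF. (i) Put $\Delta=\|T\|_2$, so that $\Delta^2=\iint G^2\,dN\,dN$, and let $t_l$ be the eigenvalues of $T$. By (2.2), the Hellinger affinity of $Q_X$ and $Q_0$ is
$$\rho=\prod_l\Big\{1+\frac{t_l^2}{4(1+t_l)}\Big\}^{-1/4}.$$
Since $1-\rho\le\tau\le(1-\rho^2)^{1/2}$, we have the standard bounds
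$$1-\Big\{1+\frac{\Delta^2}{4(1+\Delta)}\Big\}^{-1/4}\le\tau(Q_X,Q_0)\le2\Delta. \tag{3.1}$$
They also hold when $\hat z$ is undefined, because then $\tau=1$ and $-1$ is an eigenvalue. Now (i) follows from (2.4), which also gives
$$\Delta^2\asymp v\sup_{\|u\|\le1}\Big(\int u\,dN\Big)^2. \tag{3.2}$$

(ii) We use the bump construction of Bakhvalov (1959). Divide a fixed cube inside $R$ into at least $2n$ congruent cubes of side comparable to $\delta$. Put a scaled copy of a fixed smooth nonnegative bump in each cube whose interior contains no site. The sum $b$ of these bumps satisfies
$$b(x_i)=0,\qquad \int b\,dP\ge c,\qquad \|b(x)e^{i\omega\cdot x}\|_{H^m}^2\le C\delta^{-2m}=Cn^{1+\alpha}\quad(|\omega|\le1/h). \tag{3.3}$$
The last bound follows by differentiation for integer orders, since $\delta\le h$, and by interpolation in general. Taking $u=b/\|b\|$ in (3.2) gives $\Delta^2\ge cDn^{-\alpha}$ for every design. Balanced designs have $E\Delta^2\le CDn^{-\alpha}$ by (2.6). The exponent of $n$ in $Dn^{-\alpha}$ is $(1-\alpha-\alpha^2)/(1+\alpha)$, so (3.1) proves all of (ii) except the statement about grids.

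For the grid let $s=\min(m,2)>1$. The midpoint rule is exact for affine functions. The Bramble–Hilbert lemma (Dupont and Scott (1980)) on each cell, followed by the Cauchy–Schwarz inequality, gives $|\int u\,dN|\le Cn\delta^s|\tilde u|_s$. By (2.3) and (3.2), $\Delta^2\le CD(\delta/h)^{2s}$. This equals $CDn^{-\alpha}$ if $m\le2$, and it equals $Cn^{3/m-2}\to0$ if $m>2$.

(iii) Here
$$E\Delta^2=n\int V^2dP-n^{-1}\operatorname{tr}B^2=n\int V^2dP+O(v)\asymp Dv=n^{(1-\alpha)/(1+\alpha)}.$$
Expanding $\Delta^2=\sum_{i,j}\operatorname{tr}\xi_i\xi_j$ and using (2.5),
$$\operatorname{var}\Delta^2\le nE\|\xi_1\|_2^4+2n^2E(\operatorname{tr}\xi_1\xi_2)^2\le CDv^2 .$$
Thus $\Delta^2/E\Delta^2\to1$ in probability, and (3.1) settles $\alpha\ne1$.

If $\alpha=1$, then $\Delta\asymp1$ with probability tending to one, and $\max|t_l|\to0$ in probability by (2.8). Under $Q_0$ the logarithm of the ratio $L$ in (2.2) is $\frac12\sum\{\log(1+t_l)-t_l\zeta_l^2\}$, with $\zeta_l$ independent $N(0,1)$. By Lindeberg's theorem it is asymptotically $N(-\Delta^2/4,\Delta^2/2)$. Hence $\tau=\int(1-L)_+\,dQ_0=2\Phi(\Delta/\sqrt8)-1+o_p(1)$. □

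The constants in the lower bound of (ii) depend on $p$ only through its upper and lower bounds. Adapting $p$ to the sites within fixed bounds therefore cannot lower that threshold.

## 4. The approximation averaged over the sites

By (2.6) and (3.1), the distance given the sites is $O_p(D^{1/2}\epsilon^{1/2})$. Averaging gains a further factor $\epsilon^{1/2}$, however large $D\epsilon$ may be.

**THEOREM 4.1.** *Consider any model of Section 2, without assuming* (S). *Suppose the sites form at most $n$ independent groups, have expected counting measure $nP$, and satisfy* (2.5) *for some $0<\epsilon\le v\le1$. Then, with $D=nv$ and $C$ depending only on $K$,*
$$\tau(\bar Q,Q_0)\le CD^{1/2}\epsilon .$$
*In particular, for a random sample and an absolute constant $C$,*
$$\tau(\bar Q,Q_0)\le C\{n(\max V)^3\}^{1/2}. \tag{4.1}$$

PROOF. We may assume that $D\epsilon^2$ is below a small constant. Since $D\ge v\ge\epsilon$, we have $\epsilon^3\le D\epsilon^2$, so $\epsilon$ is small too.

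Let $\mathcal E=\{\|T\|\le1/2\}$. By (2.7), $\Pr(\mathcal E^c)\le C\epsilon^{-2}\exp(-c\epsilon^{-1/2})$. We always have $\|T\|_1\le KD\le K\epsilon^{-2}$. Conditioning on $\mathcal E$ therefore changes $\bar Q$ by $O(\epsilon^3)$ in total variation. It also changes the expectations of $\operatorname{tr}T^2$, $\operatorname{tr}T^3$ and $\operatorname{tr}TW$ by $O(\epsilon^3)$.

We compare two joint laws for $(X,u)$. Under $\mathbb L$, the design is conditioned on $\mathcal E$, and $u$ is then drawn from $Q_X$. To define the second law, put
$$f_j=\frac12\Big(\int u^2dN_j-\operatorname{tr}\xi_j\Big),\qquad Z_j(u)=E'e^{-f_j},$$
where $E'$ integrates over a fresh copy of the $j$th group with everything else fixed. Jensen's inequality gives $Z_j\ge1$. Under $\mathbb L'$, the field $u$ is drawn from $Q_0$. The groups are then drawn independently, with densities $e^{-f_j}/Z_j(u)$ relative to their original laws.

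Write $\det_2(I+T)=\det(I+T)e^{-\operatorname{tr}T}$. By (2.2), the Kullback–Leibler divergence of $\mathbb L$ from $\mathbb L'$ is
$$\mathcal K=-\log\Pr(\mathcal E)+\tfrac12E_{\mathbb L}\log\det\nolimits_2(I+T)+\sum_jE_{\mathbb L}\log Z_j(u). \tag{4.2}$$
The marginal law of $u$ under $\mathbb L'$ is $Q_0$. By Pinsker's inequality it is enough to prove $\mathcal K\le CD\epsilon^2$. The last two terms of (4.2) may be large, and we show that they cancel to this accuracy.

For $t>-1$ we have $\log(1+t)-t\le-t^2/2+t^3/3$. By independence, $E\operatorname{tr}T^3=\kappa$, where $\kappa=\sum E\operatorname{tr}\xi_j^3$. Hence
$$\tfrac12E_{\mathbb L}\log\det\nolimits_2(I+T)\le-\tfrac14\operatorname{tr}W+\tfrac16\kappa+C\epsilon^3. \tag{4.3}$$

Now fix $X\in\mathcal E$ and put $F=S-I$, so that $\|F\|\le1$ and $\|F\|_2\le2\|T\|_2$. Let $\xi$ be a fresh copy of $\xi_j$, and put $\eta=S^{1/2}\xi S^{1/2}$, which has small trace norm. Integrating first over the Gaussian field gives
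$$\int Z_j\,dQ_X=E'\exp\{-\tfrac12\operatorname{tr}F\xi-\tfrac12\log\det\nolimits_2(I+\eta)\}.$$
We have
$$-\tfrac12\log\det\nolimits_2(I+\eta)=\tfrac14\operatorname{tr}\eta^2-\tfrac16\operatorname{tr}\eta^3+O(\|\xi\|_2^4).$$
Since $\operatorname{tr}\eta^k=\operatorname{tr}(\xi+F\xi)^k$,
$$\operatorname{tr}\eta^2=\operatorname{tr}\xi^2+2\operatorname{tr}F\xi^2+O(\|F\xi\|_2^2),\qquad
\operatorname{tr}\eta^3=\operatorname{tr}\xi^3+O(\|F\xi\|_2\|\xi\|_2^2).$$
Use $\log Z_j\le Z_j-1$, the inequality $e^y-1\le y+y^2$ for $|y|\le1$, and $E'\operatorname{tr}F\xi=0$. This gives
$$\int\log Z_j\,dQ_X\le E'\Big[\tfrac14\operatorname{tr}\xi^2-\tfrac16\operatorname{tr}\xi^3+\tfrac12\operatorname{tr}F\xi^2
+C\{(\operatorname{tr}F\xi)^2+\|F\xi\|_2^2+\|\xi\|_2^4\}\Big].$$
Sum over $j$. By (2.5), the three terms in braces contribute at most $K\epsilon\|F\|_2^2$, $K\epsilon\|F\|_2^2$ and $K^4D\epsilon^2$. Also $F=-T+TST$, so $\operatorname{tr}FW\le-\operatorname{tr}TW+C\epsilon\|T\|_2^2$ by (2.6). Therefore
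$$\sum_j\int\log Z_j\,dQ_X\le\tfrac14\operatorname{tr}W-\tfrac16\kappa-\tfrac12\operatorname{tr}TW+C\epsilon\|T\|_2^2+CD\epsilon^2 .$$
Average over $X\in\mathcal E$, using $ET=0$ and (2.6), and add (4.3). The terms in $\operatorname{tr}W$ and $\kappa$ cancel, leaving $\mathcal K\le CD\epsilon^2$.

Finally, (4.1) follows from Lemma 2.2 if $\max V\le1$, and is trivial otherwise. □

The case $z_0=0$ is ordinary least squares with Gaussian errors and $q$ random regressors. If $\max V\le Cq/n$, then (4.1) gives asymptotic normality of the whole coefficient vector, in total variation, when $q=o(n^{2/3})$. Applying (3.1) given the design would require $q=o(n^{1/2})$.

Under (S), the conditions supplied by Theorem 4.1 cannot be weakened.

**THEOREM 4.2.** *Assume* (S).

(i) *For a random sample, $\tau(\bar Q,Q_0)\le CD^{1/2}v$, which tends to $0$ if $\alpha>1/2$. If $\alpha\le1/2$, the distance from $\bar Q$ to the set of all Gaussian laws on $C(R)$ has positive lower limit. If $\alpha<1/2$, then $\tau(\bar Q,Q_0)\to1$.*

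(ii) *For balanced designs, $\tau(\bar Q,Q_0)\le CD^{1/2}n^{-\alpha}$, which tends to $0$ if $\alpha>(\sqrt3-1)/2$. If $\alpha\le(\sqrt3-1)/2$, then $\liminf\tau(\bar Q,Q_0)>0$ for every sequence of probability laws on $n$-point designs. If this inequality for $\alpha$ is strict, the distance tends to $1$.*

PROOF. The upper bounds follow from Theorem 4.1 and Lemma 2.2, since
$$Dv^2=n^{(1-2\alpha)/(1+\alpha)},\qquad Dn^{-2\alpha}=n^{(1-2\alpha-2\alpha^2)/(1+\alpha)}.$$

*Lower bound in* (i). Consider the statistic
$$M(u)=\int(u^4-6Vu^2+3V^2)\,dP .$$
Suppose $u$ is centered Gaussian with covariance $\Sigma(x,y)=\langle G_x,S_*G_y\rangle$, where $0\le S_*\le2I$. Put $V_*(x)=\Sigma(x,x)$. The covariance between the integrands at $x$ and $y$ is
$$24\Sigma(x,y)^4+72(V_*-V)(x)\,(V_*-V)(y)\,\Sigma(x,y)^2 .$$
Moreover $\iint\Sigma^2dP\,dP=n^{-2}\operatorname{tr}(S_*B)^2\le Cv^2/D$. Thus, with $|\cdot|_P$ the norm of $L^2(P)$,
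$$EM=3|V_*-V|_P^2,\qquad \operatorname{var}M\le Cv^4/D. \tag{4.4}$$

Let $V_X$ be the variance function of $Q_X$. On the event in (2.8), the identity $S-I=-T+TST$ gives, uniformly in $x$,
$$V_X(x)-V(x)=-a(x)+O(v^2\log^2n),\qquad a(x)=\int G(x,y)^2N(dy). \tag{4.5}$$
The function $a$ is a sum of $n$ independent, identically distributed, centered elements of $L^2(P)$. By (2.1), each has squared norm at most $Cv^3/n$. Lemma 2.1 gives $\int G(x,y)^4P(dy)\ge cv^4h^d=cv^3/n$, whereas $\{\int G(x,y)^2P(dy)\}^2\le Cv^2/n^2=o(v^3/n)$. Consequently
$$\mu_n:=E|a|_P^2\asymp v^3 .$$
By (2.1) and Schur's test, the integral operator with kernel $G^2$ has norm at most $Cv/n$ on $L^2(P)$. The covariance operator $\Lambda$ of $a$ therefore has norm at most $Cv^2/n=Cv^3/D$, and $\operatorname{tr}\Lambda^2\le Cv^6/D$. For an independent copy $a'$ it follows that
$$\operatorname{var}|a|_P^2\le Cv^6/n+2\operatorname{tr}\Lambda^2=o(v^6),\qquad E\Big(\int aa'\,dP\Big)^2=\operatorname{tr}\Lambda^2=o(v^6). \tag{4.6}$$

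Condition the design on the event in (2.8), which changes $\bar Q$ by $o(1)$. Let $u$ and $u'$ be independent draws from the resulting mixture, and let $w=(u+u')/\sqrt2$. Given the two designs, $w$ is Gaussian with variance function $(V_X+V_{X'})/2$. By (4.4)–(4.6), the mean of $M/\mu_n$ is $3+o(1)$ for $u$, is $3/2+o(1)$ for $w$, and is $0$ under $Q_0$. In each case its variance is at most $C/(Dv^2)+o(1)$.

If $\alpha<1/2$, Chebyshev's inequality gives $\tau(\bar Q,Q_0)\to1$. If $\alpha\le1/2$, the variances are bounded. Two laws with separated means and bounded variances are separated in total variation, by the Cauchy–Schwarz inequality. So the laws of $u$ and $w$ stay a positive distance apart.

Suppose now that the law of $u$ is within $t$ of a Gaussian law $N(\mu,\Sigma)$. By symmetry it is also within $t$ of $N(-\mu,\Sigma)$. Hence the law of $w$ is within $2t$ of $N(0,\Sigma)$. In addition
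$$\tau\{N(\mu,\Sigma),N(0,\Sigma)\}\le\tau\{N(\mu,\Sigma),N(-\mu,\Sigma)\}\le2t .$$
The laws of $u$ and $w$ are thus within $5t$ of each other, so $t$ is bounded away from zero.

*Lower bound in* (ii). We construct one test that works against every design. Let $\chi_\omega(x)=\cos\omega\cdot x$ and $\sigma_\omega(x)=\sin\omega\cdot x$. Let $\lambda$ be the uniform law on $\{|\omega|\le1/h\}$, and define
$$A=v\int(\chi_\omega\otimes\chi_\omega+\sigma_\omega\otimes\sigma_\omega)\,\lambda(d\omega).$$
Then $\operatorname{tr}A\le Cvn=CD$. The kernel $\langle G_x,AG_y\rangle$ is stationary, with spectral density $Cn^{-1}1_{\{|\omega|\le1/h\}}$, so $\|A\|\le C$ by (2.4). Because $\chi_\omega^2+\sigma_\omega^2=1$,
$$\operatorname{tr}AB=D,\qquad \operatorname{tr}AT=0\quad\text{for every design}.$$
The first identity and $\operatorname{tr}B^2\le CD$ show that $\operatorname{tr}A^2\ge cD$. Thus $\operatorname{tr}A^2\asymp D$.

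Let $U$ be the quadratic form with matrix $A$ in the coordinates of $u$, minus $\operatorname{tr}A$. Under $Q_0$ it is centered and asymptotically normal, with variance of order $D$. We include $\dagger$ in every rejection region, so only designs for which $S$ exists need be considered. Under $Q_X$ the mean of $U$ is
$$s=\operatorname{tr}A(S-I)=\operatorname{tr}(ATST)=v\int\{\langle T\chi_\omega,ST\chi_\omega\rangle+\langle T\sigma_\omega,ST\sigma_\omega\rangle\}\,\lambda(d\omega).$$
With $b$ as in (3.3),
$$\langle b\chi_\omega,T\chi_\omega\rangle+\langle b\sigma_\omega,T\sigma_\omega\rangle=-n\int b\,dP,$$
while
$$\langle b\chi_\omega,S^{-1}b\chi_\omega\rangle+\langle b\sigma_\omega,S^{-1}b\sigma_\omega\rangle=J(b\chi_\omega)+J(b\sigma_\omega)\le Cn^{1+\alpha}.$$
The Cauchy–Schwarz inequality now yields, for every design,
$$s\ge cvn^{1-\alpha}=cDn^{-\alpha}. \tag{4.7}$$
In the range under consideration this implies $s\ge cD^{1/2}\to\infty$.

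A design with large gaps may give $U$ a large variance, so we separate the large part of $S$. Put $S_1=\min(S,2I)$ and $S_2=(S-2I)_+$. Since $TST=S-2I+S^{-1}\ge S_2$, the number $s_2=\operatorname{tr}AS_2$ is at most $s$. Let $g_1$ and $g_2$ be independent centered Gaussian vectors in $H$, with covariances $A^{1/2}S_1A^{1/2}$ and $A^{1/2}S_2A^{1/2}$. Under $Q_X$, $U$ has the law of
$$Y_1+Y_2+2\langle g_1,g_2\rangle,\qquad Y_1=\|g_1\|^2-E\|g_1\|^2,\quad Y_2=s-s_2+\|g_2\|^2 .$$
Here $Y_1$ is a centered weighted sum of independent $\chi^2_1$ variables, with bounded weights and variance at most $CD$. The cross term has variance at most $Cs$. Also $Ee^{-tY_2}\le(1+2ts)^{-1/2}$ for $t>0$, which gives $\Pr(Y_2\le\beta s)\le2\beta^{1/2}$ for all $\beta>0$. The cross term is therefore $o_p(Y_2)$, uniformly over designs.

If $\alpha<(\sqrt3-1)/2$, then $s/D^{1/2}\to\infty$ uniformly. For $L_n\to\infty$ slowly enough, the event $\{U>L_nD^{1/2}\}$ has probability tending to $0$ under $Q_0$, and to $1$ uniformly under the $Q_X$.

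If $\alpha=(\sqrt3-1)/2$, take any sequence of designs. Along a subsequence, $(Y_1,Y_2)/D^{1/2}$ converges in law to an independent pair. The first member is centered normal, possibly degenerate, and the second takes values in $(0,\infty]$. Along this subsequence $\liminf Q_X(U>0)>1/2$. Hence $\liminf_n\inf_XQ_X(U>0)>1/2$, whereas $Q_0(U>0)\to1/2$.

Both conclusions are uniform over designs, so they pass to every mixture. □

## 5. Kernel predictors and the thin plate model

So far the error has been measured from the exact predictor. That predictor can be replaced by repeated smoothing with the kernel $G$, which requires no solution of the kriging equations. Let $z^{(0)}$ be the least squares fit of the trend, and put
$$z^{(k+1)}(x)=\sum_iG(x,x_i)\{y_i-z^{(k)}(x_i)\}+n\int G(x,x')z^{(k)}(x')\,P(dx').$$
Expansions of this type are used by Nychka (1995) and Kleiber and Nychka (2015).

**PROPOSITION 5.1.** *Suppose $n\|T\|^{2k}\to0$ in probability for a fixed $k\ge1$. Then the law of $z-z^{(k)}$, given the sites and the contrasts, is within $o_p(1)$ of $Q_X$ in total variation. Its unconditional law is within $o(1)$ of $\bar Q$.*

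PROOF. We may assume $\|T\|\le1/2$. Since $\hat z=\sum y_iG_{x_i}-T\hat z$ and $z^{(k+1)}=\sum y_iG_{x_i}-Tz^{(k)}$,
$$\hat z-z^{(k)}=(-T)^k(\hat z-z^{(0)}).$$
Both $u=\hat z$ and $u=z^{(0)}$ satisfy $\langle u,(I+T)u\rangle\le\sum y_i^2=O_p(n)$. Hence $\|\hat z-z^{(k)}\|=o_p(1)$. This difference is a function of the contrasts, so given the sites it is independent of $z-\hat z$. By the Cameron–Martin formula, translation by $w\in H$ moves $Q_X$ by at most $\|w\|$ in total variation. □

By (2.8), for random samples and balanced designs two passes suffice throughout the first row of Table 1, and three throughout the second. Three also suffice for the thin plate model on the grid of Theorem 3.1, where $\|T\|^2\le\Delta^2\le Cn^{-1/2}$.

We return to the model of Stein (1991), with $d=2$, a linear trend, generalized covariance $\theta_1|x|^2\log|x|$ and error variance $\theta_0$.

**PROPOSITION 5.2.** *In this model let $R$ and $P$ be as in* (S), *with $p$ continuous, and let $|R|$ be the area of $R$. For a random sample,*
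$$\tau(Q_X,Q_0)\to2\Phi\Big\{\frac18\Big(\frac{\pi\theta_1|R|}{\theta_0}\Big)^{1/2}\Big\}-1\quad\text{in probability},\qquad \tau(\bar Q,Q_0)=O(n^{-1/4}).$$

PROOF. The second claim is Theorem 4.2(i) with $\alpha=1$. For the first, rescale so that $\theta_0=1$. Then $J(u)$ is the minimum of $(8\pi\theta_1)^{-1}\int_{\mathbb R^2}|\nabla^2w|^2$ over extensions $w$ of $u$, and $V(x)=\sup_u\{2u(x)-\|u\|^2\}$. For an interior point $x$, a change of scale gives
$$n^{1/2}V(x)=\sup_w\Big\{2w(0)-\frac1{8\pi\theta_1}\int|\nabla^2w|^2-\int w^2p_n\Big\},\qquad p_n(t)=(p1_R)(x+n^{-1/4}t).$$
Here $p_n\to p(x)$ locally uniformly. Compactly supported $w$ show that the lower limit is at least the supremum with $p_n$ replaced by $p(x)$.

At a maximizer, the two quadratic terms add up to $n^{1/2}V(x)$, which is bounded by Lemma 2.1. The maximizers are therefore bounded in $H^2$ on each disk, and a subsequence converges weakly there and locally uniformly. Lower semicontinuity gives the matching upper limit. Thus
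$$n^{1/2}V(x)\to\frac1{4\pi^2}\int\frac{d\omega}{|\omega|^4/(8\pi\theta_1)+p(x)}=\Big\{\frac{\pi\theta_1}{8p(x)}\Big\}^{1/2},$$
which is the constant found by Stein (1991). By bounded convergence, $n\int V^2dP\to\pi\theta_1|R|/8$. Now apply Theorem 3.1(iii). □

The limit does not depend on the design density. For the unit disk and the ratios $\theta_1/\theta_0=5$, $1$ and $0.2$ of Stein's simulations, it equals $0.620$, $0.305$ and $0.139$.

## Appendix

This appendix proves the assertions of Lemma 2.2 about balanced designs.

*The bounds* (2.5). Put $\epsilon=n^{-\alpha}=\delta^{2\nu}\le v$. Enclose each cell $R_j$ in a ball of radius $C\delta$. These balls have bounded overlap, since the cells are disjoint and have volume at least $c\delta^d$. Let $\Pi_j$ be the $L^2$ projection, on the $j$th ball, onto polynomials of degree at most $\lfloor\nu\rfloor$. For $x\in R_j$ define $r_x\in H$ by $\langle r_x,u\rangle=u(x)-\Pi_j\tilde u(x)$.

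The embedding of $H^m$ in the Hölder–Zygmund class of order $\nu$ gives $\|r_x\|\le C\delta^\nu=C\epsilon^{1/2}$. The Sobolev and Bramble–Hilbert inequalities on each ball, followed by (2.3), give
$$\sum_j\sup_{R_j}u^2\le Cn(|\tilde u|_0^2+\delta^{2m}|\tilde u|_m^2)\le C\|u\|^2, \tag{A.1}$$
$$\sum_j\sup_{x\in R_j}\langle r_x,u\rangle^2\le Cn(\delta^{2\nu}|\tilde u|_\nu^2+\delta^{2m}|\tilde u|_m^2)\le C\frac{\epsilon}{v}\|u\|^2. \tag{A.2}$$
On $R_j$, the operator $(G_x-r_x)\otimes(G_x-r_x)$ is a polynomial in $x$ of degree at most $2\lfloor\nu\rfloor$, so $N_j$ annihilates it. Therefore
$$\xi_j=\int(r_x\otimes G_x+G_x\otimes r_x-r_x\otimes r_x)\,N_j(dx).$$
The total variation of $N_j$ is bounded, which gives the first bound in (2.5). With suprema over $x\in R_j$, we also obtain
$$\|\xi_ju\|\le C\epsilon^{1/2}\sup|u(x)|+Cv^{1/2}\sup|\langle r_x,u\rangle|,$$
$$|\operatorname{tr}A\xi_j|\le C\epsilon^{1/2}\sup(\|AG_x\|+\|Ar_x\|).$$
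The second bound in (2.5) follows from (A.1) and (A.2). For the third, apply these two inequalities to $u=Ae$ and sum over $e$ in an orthonormal basis of $H$.

*Existence.* Random quadrature rules that are exact for polynomials go back to Haber (1969), and the use of the implicit function theorem to obtain equal weights to Seymour and Zaslavsky (1984). We need the following uniform version.

**LEMMA A.1.** *Given $d$, an integer $r\ge1$ and $C_0>1$, there is a $k_0$ with the following property. Let $\mu$ be a probability measure supported in a ball of radius $C_0$. Suppose $\mu$ is at least $C_0^{-1}$ times Lebesgue measure on some ball $O$ of radius $C_0^{-1}$. Then for each $k\ge k_0$ there is a random $k$-tuple, with expected counting measure $k\mu$, such that $\sum\phi(x_i)=k\int\phi\,d\mu$ for all polynomials $\phi$ of degree at most $r$.*

PROOF. Center $O$ at the origin, and let $\phi$ now be the vector of monomials of degrees $1$ to $r$. Call a $k$-tuple in the support of $\mu$ exact if $\sum\phi(x_i)=k\int\phi\,d\mu$. The expected counting measures of random exact tuples form a weakly compact convex set. By separation, it suffices to find for each continuous $g$ an exact tuple with $\sum g(x_i)\ge k\int g\,d\mu$.

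It is enough to treat $g$ that does not agree on the support with a polynomial of degree at most $r$, since any exact tuple serves for the remaining $g$. Subtract a best $L^1(\mu)$ approximation by such polynomials, and rescale so that $\int|g|\,d\mu=1$. By duality there is a function $\psi$ with $|\psi|\le1$ that is orthogonal to these polynomials in $L^2(\mu)$ and satisfies $\int g\psi\,d\mu=1$.

We first construct correcting points. No nonconstant polynomial has zero gradient throughout $O$. Hence, for some $l$, the map $(x_1,\dots,x_l)\mapsto\sum\phi(x_i)$ is a submersion near some point of $O^l$. Its value can be completed there to a system of local coordinates. Take two $l$-tuples with coordinates $(t/2+\zeta,\zeta')$ and $(t/2-\zeta,\zeta'')$, where $\zeta,\zeta',\zeta''$ are independent and uniform on small balls. For every $t$ in a fixed ball $O'$, with center $t_0$, this gives a random $2l$-tuple in $O$ with $\sum\phi(x_i)=t$. Each of its points has law at most $C\mu$.

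Fix a small $\beta>0$, and put $q=\lfloor\beta k\rfloor$ and $k_1=k-2lq$. The Gram matrix of $(1,\phi)$ in $L^2(\mu)$ is bounded below. So there is a polynomial $\chi$, of size $O(\beta)$ on the support, such that $\mu'=(1+\psi/2+\chi)\mu$ is a probability measure and
$$k_1\int\phi\,d\mu'+qt_0=k\int\phi\,d\mu .$$
Draw $k_1$ independent points from $\mu'$, conditioned on the event
$$t:=q^{-1}\Big\{k\int\phi\,d\mu-\sum_{i\le k_1}\phi(x_i)\Big\}\in O'.$$
By Chebyshev's inequality this event has probability $1-O(\beta^{-2}k^{-1})$, even given any one of the points. Each conditioned point therefore has density $1+O(\beta^{-2}k^{-1})$ relative to $\mu'$.

Append $q$ correcting tuples, each with sum $t$. The result is exact, and
$$E\sum_{i\le k}g(x_i)=k\Big\{\int g\,d\mu+\tfrac12+O(\beta)+O(\beta^{-2}k^{-1})\Big\}.$$
This exceeds $k\int g\,d\mu$ when $\beta$ is small and then $k$ is large. All constants depend only on $d$, $r$ and $C_0$. □

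For all large $n$, a connected Ahlfors regular space of dimension $d$ and finite measure can be partitioned into $n$ sets of equal measure and diameter at most $Cn^{-1/d}$ (Gigante and Leopardi (2017)). This applies to $(R,P)$. If $\nu<1$, one site drawn from the normalized restriction of $P$ to each set gives a balanced design.

If $\nu\ge1$, take a maximal $L\delta$-separated subset of $R$, with $L$ a large constant. Choose a representative point in each set of the partition, and merge the sets whose representatives have the same nearest point of this subset, breaking ties arbitrarily. Each merged cell lies in a ball of radius $2L\delta$, and contains the part of $R$ within $L\delta/4$ of the center. For large $n$ it therefore contains a ball of radius $cL\delta$, because $R$ is Lipschitz. Also $k_j=nP(R_j)$ is an integer comparable to $L^d$.

After scaling by $L\delta$, the normalized restriction of $P$ to each cell satisfies the hypothesis of Lemma A.1 with $C_0$ independent of $L$. Choose $L$ so that every $k_j\ge k_0$, and apply the lemma independently in each cell with $r=2\lfloor\nu\rfloor$. This gives a balanced design.
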